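# An Elementary Proof of Local Contraction for a Real-Time Augmented Lagrangian Scheme in Economic NMPC

Claude

*Autonomous unpublished manuscript*

**Abstract—** A short proof is given of the primal-dual contraction theorem of Hours, Shukla and Jones for real-time economic Nonlinear Model Predictive Control (NMPC). One inequality, read off the definition of strong regularity, replaces both the Kurdyka-Lojasiewicz theory and the auxiliary generalised equation of the earlier analysis. The data need only be twice continuously differentiable on a compact box, and the sublinear factor in the estimate becomes geometric. As before, the critical points are uniformly strongly regular, the penalty is large, and the tracking error and state increment are small. The primal loop must also accumulate on the tracked branch of solutions, which the earlier analysis uses tacitly. We show that this condition cannot be dropped, and that it holds when the branch lies in a compact set of points satisfying the strong second-order sufficient condition.

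## I. INTRODUCTION

An NMPC controller rarely has time to solve its optimisation problem before the next measurement arrives. Real-time schemes therefore perform a few iterations per sample and rely on warm-starting to follow the moving solution [6,7]. For economic stage-costs, Hours, Shukla and Jones [1] apply $M$ trust region iterations to an augmented Lagrangian and then update the multiplier once. Their main result [1, Theorem 4.2] bounds the new tracking error by a multiple of the old one plus a multiple of the state increment.

The argument outlined in [1] follows [2,3]; see also [5]. Its primal part needs a Kurdyka-Lojasiewicz (KL) inequality for polynomials on a box, an explicit exponent from real algebraic geometry [10], and a trust region version of the rate analysis in [9]. Its dual part introduces an auxiliary generalised equation, proves it strongly regular, and applies Robinson's implicit function theorem [8] to it.

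In this paper, both parts are derived from one elementary inequality, Lemma 4.1. We apply it to three pairs of points:

- a Cauchy point and a cluster point of the primal loop, which gives a linear rate;
- two consecutive solutions, which bounds their drift;
- the cluster point and the new solution, which gives the factor $1/\varrho$.

Beyond calculus and basic properties of projections, the contraction proof uses no outside result.

One hypothesis needs care. The earlier argument identifies the limit of the primal loop with the solution of the auxiliary equation near the tracked point [3, proofs of Lemmas 10 and 11]. We state this explicitly as Assumption 4.2(b), because under Robinson's strong regularity alone the theorem is false. In [2, Remark 7], strong regularity is interpreted as including the strong second-order condition. When that condition holds on a compact set containing the tracked points, we prove the identification.

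The techniques have well-known origins. Absorbing a linearisation remainder is Robinson's device [8]. Obtaining a linear rate from sufficient decrease, an error bound and a cost-to-go estimate is due to Luo and Tseng [11]; see also [12]. Primal-dual error bounds are used to analyse multiplier methods in [13,14]. The step-size and radius bounds are standard trust region arguments [15]. The splitting of the error at the primal limit and the final induction come from [2,3]. Our contribution is to combine these ideas so that a single estimate serves both loops.

Section III recalls the scheme, Section IV proves the contraction theorem, and Section V examines Assumption 4.2(b).

## II. NOTATION

Unmarked norms are Euclidean, and $\mathcal B(x,a)$ is the open ball of radius $a$ about $x$. For a closed convex set $\Omega$, we write $P_\Omega$ for the projection and $\mathcal N_\Omega(z)$ for the normal cone, which is empty if $z\notin\Omega$. The map $P_\Omega$ is nonexpansive, and $z=P_\Omega(u)$ if and only if $u-z\in\mathcal N_\Omega(z)$. The Jacobian of a vector function $g$ is $\nabla g$.

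## III. THE REAL-TIME SCHEME

### A. Problem formulation

The multiple-shooting program of [1] has the form

$$\mathcal P(x):\quad \underset{z\in\Omega}{\text{minimise}}\ J(z)\quad\text{s.t.}\quad G(z,x):=g(z)+Dx=0, \tag{1}$$

where $\Omega\subset\mathbb R^n$ is a compact box and $x$ is the measured state. We take $J$ and $g$ to be $C^2$ near $\Omega$, which includes the polynomial data of [1]. Let $\lambda_G$ be a Lipschitz constant of $g$ on $\Omega$, and fix $\lambda_F\ge\|D\|$ and $\lambda_H\ge\max\{1,\lambda_F\}$.

For $w=(z,\mu)$, put $\mathcal L(w):=J(z)+\mu^\top g(z)$. The critical points of $\mathcal P(x)$ are the solutions of

$$0\in F(w,x)+\mathcal N_\Omega(z)\times\{0\},\qquad F(w,x):=\big(\nabla_z\mathcal L(w),\,G(z,x)\big). \tag{2}$$

At time $k$, the state is $x_k$, the tracked critical point is $w_k^*=(z_k^*,\mu_k^*)$, and the algorithm holds $\bar w_k=(\bar z_k,\bar\mu_k)$ with $\bar z_k\in\Omega$. We write

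$$\epsilon_k:=\|\bar w_k-w_k^*\|,\qquad \chi_k:=\|x_{k+1}-x_k\|.$$

### B. Algorithm description

Given a penalty $\varrho>0$ and a time $k$, define

$$\varphi(z):=J(z)+\bar\mu_k^\top G(z,x_{k+1})+\tfrac\varrho2\|G(z,x_{k+1})\|^2,\qquad W(z):=\big(z,\ \bar\mu_k+\varrho G(z,x_{k+1})\big). \tag{3}$$

The map $W$ is $(1+\varrho\lambda_G)$-Lipschitz on $\Omega$, and

$$\nabla\varphi(z)=\nabla_z\mathcal L(W(z)),\qquad \|g(z)-g(z')\|\le\|W(z)-W(z')\|/\varrho. \tag{4}$$

The scheme performs $M$ trust region iterations on $\varphi$, starting from $\bar z_k$ with a fixed radius $\Delta_0$. It reaches a point $z^M$ and returns $\bar w_{k+1}:=W(z^M)$.

Consider an iteration at $z$ with radius $\Delta$. Let $m$ be the second-order Taylor model of $\varphi$ at $z$, and let $z(\alpha):=P_\Omega(z-\alpha\nabla\varphi(z))$. All parameters below are fixed and positive, with $\nu_0,\eta_1<1$ and $\sigma_1\le\sigma_2<1$.

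1. *Cauchy point.* Choose $z_c=z(\alpha)$, with $\alpha\le\alpha_{\max}$, such that
$$m(z_c)\le m(z)+\nu_0\nabla\varphi(z)^\top(z_c-z) \tag{5}$$
and $\|z_c-z\|_\infty\le\nu_1\Delta$. The standard safeguard against short steps, to which [1] refers, is also imposed [4,15]. Either $\alpha\ge\alpha_0$, or $\alpha\ge\tau\alpha'$ for some $\alpha'>0$ such that $z(\alpha')$ violates (5) or $\|z(\alpha')-z\|_\infty\ge\nu_2\Delta$.

2. *Refinement.* Choose $y\in\Omega$ with $\|y-z\|_\infty\le\gamma_2\Delta$, such that all bounds active at $z_c$ remain active and
$$m(y)+\tfrac r2\|y-z_c\|^2\le m(z_c). \tag{6}$$

3. *Update.* The iteration is successful if $\varphi(z)-\varphi(y)\ge\eta_1(m(z)-m(y))$. In that case $y$ replaces $z$ and $\Delta$ does not decrease. Otherwise $z$ is kept and $\Delta$ is multiplied by a factor in $[\sigma_1,\sigma_2]$.

The number of successes among the first $M$ iterations is $S(M)$.

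## IV. STABILITY ANALYSIS

We use Robinson's strong regularity, with constants independent of time as in [2, Theorem 1 and Remark 8].

**Assumption 4.1 (Strong regularity):** There are $\lambda,a_1,a_2>0$ such that, for all $k$ and all $v\in\mathcal B(0,a_1)$, the inclusion

$$v\in F(w_k^*,x_k)+\nabla_wF(w_k^*,x_k)(w-w_k^*)+\mathcal N_\Omega(z)\times\{0\} \tag{7}$$

has exactly one solution $w=(z,\mu)$ in $\mathcal B(w_k^*,a_2)$, and this solution is $\lambda$-Lipschitz in $v$.

This assumption holds throughout the section. It implies that the multipliers $\mu_k^*$ are bounded. Indeed, solve (7) with $v=(0,-t\mu_k^*)$ and $t>0$ small. Then

$$0\le\nabla_z\mathcal L(w_k^*)^\top(z-z_k^*)\le\lambda t\|\mu_k^*\|\,\|\nabla J(z_k^*)\|-t\|\mu_k^*\|^2,$$

so that $\|\mu_k^*\|\le\lambda\max_\Omega\|\nabla J\|$.

Fix any constants $\lambda_B>\lambda_A>\lambda$.

**Lemma 4.1 (Two-point inequality):** *There is $\delta>0$, independent of $k$, with the following property. If $w=(z,\mu)$ and $w'=(z',\mu')$ lie in $\mathcal B(w_k^*,2\delta)$, and*

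$$\xi\in\nabla_z\mathcal L(w)+\mathcal N_\Omega(z),\qquad 0\in\nabla_z\mathcal L(w')+\mathcal N_\Omega(z'),\qquad\|\xi\|<\delta,$$

*then*

$$\|w-w'\|\le\lambda_A\big(\|\xi\|+\|g(z)-g(z')\|\big). \tag{8}$$

*Proof:* Let $Q$ be $F(\cdot,x_k)$ minus its linearisation at $w_k^*$. The Jacobian $\nabla_wF$ does not depend on $x$ and is uniformly continuous for $z\in\Omega$ and bounded $\mu$. Hence, for small $\delta$, the map $Q$ is $(1/\lambda-1/\lambda_A)$-Lipschitz on the part of $\mathcal B(w_k^*,2\delta)$ where $z\in\Omega$. The points $w$ and $w'$ solve (7) for

$$v=(\xi,G(z,x_k))-Q(w),\qquad v'=(0,G(z',x_k))-Q(w').$$

Both vectors are $O(\delta)$, uniformly in $k$. For small $\delta$, Assumption 4.1 therefore gives

$$\tfrac1\lambda\|w-w'\|\le\|v-v'\|\le\|\xi\|+\|g(z)-g(z')\|+\big(\tfrac1\lambda-\tfrac1{\lambda_A}\big)\|w-w'\|.$$

This rearranges to (8). ∎

From now on, the penalty is fixed and satisfies $\varrho\ge\tilde\varrho:=(1/\lambda_A-1/\lambda_B)^{-1}$. Then $(1+\lambda_B/\varrho)\lambda_A\le\lambda_B$ and, for $u,u'\ge0$,

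$$u\le\lambda_A(u'+u/\varrho)\quad\Longrightarrow\quad u\le\lambda_Bu'. \tag{9}$$

**Assumption 4.2 (Same branch at time $k$):**

(a) The point $w_{k+1}^*$ lies in $\mathcal B(w_k^*,\delta)$.

(b) The primal loop, continued indefinitely, has a cluster point $z^\infty$ such that $w^\infty:=W(z^\infty)$ lies in $\mathcal B(w_k^*,\delta)$.

Part (a) expresses how $w_{k+1}^*$ is defined in [1], namely as the local continuation of $w_k^*$ for small $\chi_k$. Part (b) is the identification discussed in Section I.

### A. Linear rate of the trust region iterates

Suppose that $\epsilon_k\le\delta$. Then $\bar\mu_k$ and $Dx_{k+1}=-g(z_{k+1}^*)$ are bounded independently of $k$. Hence one constant $\Lambda>0$ bounds $\|\nabla\varphi\|$ and $\|\nabla^2\varphi\|$ on $\Omega$, and the Hessians $\nabla^2\varphi$ share a modulus of continuity. The constants below may depend on $\varrho$, but not on $k$, $M$ or the warm start.

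For a given iteration, put $d:=\|z_c-z\|$ and $\ell:=d+\|y-z_c\|$.

**Lemma 4.2 (One iteration):** *There are $\kappa,h,K,\alpha_{\min}>0$ such that, whenever $\epsilon_k\le\delta$:*

*(i) a successful iteration satisfies $\varphi(z)-\varphi(y)\ge\kappa\ell^2$;*

*(ii) an iteration with $\|y-z\|\le h$ is successful and satisfies $\varphi(y)\le\varphi(z_c)+Kd^2$;*

*(iii) every iteration has $\alpha\ge\alpha_{\min}$, and some $\xi\in\nabla\varphi(z_c)+\mathcal N_\Omega(z_c)$ has $\|\xi\|\le Kd$;*

*(iv) the infinite loop has infinitely many successes, and each cluster point $z^\infty$ satisfies $0\in\nabla\varphi(z^\infty)+\mathcal N_\Omega(z^\infty)$.*

*Proof:* (i) The projection gives $\nabla\varphi(z)^\top(z(\alpha)-z)\le-\|z(\alpha)-z\|^2/\alpha$ for every $\alpha>0$. Put $c:=\frac12\min\{\nu_0/\alpha_{\max},\,r/2\}$. By (5) and (6),

$$m(z)-m(y)\ge2c\big(d^2+\|y-z_c\|^2\big)\ge c\ell^2. \tag{10}$$

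Take $\kappa:=\eta_1c$.

(ii) By Taylor's formula, there is $h>0$ such that $|\varphi(y)-m(y)|\le(1-\eta_1)c\ell^2$ whenever $\|y-z\|\le h$. Success then follows from (10). Moreover, (6) gives

$$\varphi(y)\le m(y)+\tfrac r2\|y-z_c\|^2+2cd^2\le m(z_c)+2cd^2\le\varphi(z_c)+(\Lambda+2c)d^2.$$

(iii) By (ii), a failure requires $\sqrt n\,\gamma_2\Delta>h$. Hence $\Delta$ never falls below $\Delta_{\min}:=\min\{\Delta_0,\ \sigma_1h/(\sqrt n\,\gamma_2)\}$.

Let $\alpha'$ be as in the safeguard, and put $p:=z(\alpha')-z$. If $z(\alpha')$ violates (5), then $\frac\Lambda2\|p\|^2>(1-\nu_0)\|p\|^2/\alpha'$. Otherwise, $\nu_2\Delta_{\min}\le\|p\|\le\alpha'\Lambda$. Thus

$$\alpha\ge\alpha_{\min}:=\min\{\alpha_0,\ 2\tau(1-\nu_0)/\Lambda,\ \tau\nu_2\Delta_{\min}/\Lambda\}.$$

Take $\xi:=\nabla\varphi(z_c)-\nabla\varphi(z)+(z-z_c)/\alpha$ and $K:=\Lambda+\max\{2c,1/\alpha_{\min}\}$.

(iv) Since $\Delta\ge\Delta_{\min}$, every string of failures is finite. As $\varphi$ is bounded on $\Omega$, (i) gives $d\to0$ along the successes, and so $\xi\to0$. The claim follows because the graph of $\mathcal N_\Omega$ is closed. ∎

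**Theorem 4.1 (Local linear rate):** *Let Assumption 4.1 hold and let $\varrho\ge\tilde\varrho$. There are $\eta\in(0,\delta]$, $C>0$ and $\theta\in(0,1)$ with the following property. If $\epsilon_k\le\delta$, Assumption 4.2(b) holds and $\|\bar z_k-z^\infty\|<\eta$, then for all $M$,*

$$\|z^M-z^\infty\|\le C\theta^{S(M)}\|\bar z_k-z^\infty\|. \tag{11}$$

*Proof:* Put $R:=\delta/(1+\varrho\lambda_G)$. If an iteration has $\|z_c-z^\infty\|<R$ and $Kd<\delta$, then Lemma 4.1 applies to $W(z_c)$ and $w^\infty$, with $\xi$ from Lemma 4.2(iii). By (4) and (9),

$$\|z_c-z^\infty\|\le\|W(z_c)-w^\infty\|\le\lambda_BKd. \tag{12}$$

We first show that (12) holds at every success. Number the successes $j=0,1,\dots$, the $j$-th leading from $z_j$ to $z_{j+1}$. Thus $z_0=\bar z_k$ and $z^M=z_{S(M)}$. The gaps $f_j:=\varphi(z_j)-\varphi(z^\infty)$ decrease to zero, and

$$\kappa d_j^2\le\kappa\ell_j^2\le f_j-f_{j+1}\le f_j\le f_0\le\Lambda\eta. \tag{13}$$

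Hence $\ell_j\le t:=\sqrt{\Lambda\eta/\kappa}$. Choose $\eta$ so small that

$$t\le h,\qquad Kt<\delta,\qquad\eta+(2+\lambda_BK)t<R.$$

The Cauchy point of success $0$ is within $\eta+t<R$ of $z^\infty$. If (12) holds at success $j$, the Cauchy point of success $j+1$ is within $\lambda_BKt+2t<R$ of $z^\infty$. By induction, (12) holds for all $j$.

Since $\xi-\nabla\varphi(z_c)\in\mathcal N_\Omega(z_c)$, Taylor's formula gives

$$\varphi(z_c)-\varphi(z^\infty)\le\xi^\top(z_c-z^\infty)+\tfrac\Lambda2\|z_c-z^\infty\|^2.$$

Together with Lemma 4.2(ii) and (12), this yields

$$f_{j+1}\le b\,d_j^2,\qquad b:=K+\lambda_BK^2+\tfrac\Lambda2\lambda_B^2K^2. \tag{14}$$

By (13) and (14), $f_{j+1}\le\theta^2f_j$ with $\theta^2:=b/(b+\kappa)$. For $j\ge1$, it follows that $\kappa d_j^2\le f_j\le\theta^{2j-2}b\,d_0^2$. Therefore

$$d_j\le\sqrt{1+b/\kappa}\ \theta^jd_0\qquad\text{for all }j\ge0.$$

Finally, (12) gives $\|z_j-z^\infty\|\le(1+\lambda_BK)d_j$. Since $z^\infty=P_\Omega(z^\infty-\alpha\nabla\varphi(z^\infty))$, nonexpansiveness gives $d_0\le(2+\alpha_{\max}\Lambda)\|z_0-z^\infty\|$. These three bounds prove (11). ∎

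### B. Primal-dual contraction

**Theorem 4.2 (Contraction):** *Let Assumption 4.1 hold, let $\varrho\ge\tilde\varrho$, and take $\eta,C,\theta$ from Theorem 4.1. Suppose that Assumption 4.2 holds at time $k$ and that*

$$\Big(1+\frac{\lambda_B\lambda_H}\varrho\Big)\epsilon_k+\lambda_B\lambda_H\chi_k<\eta. \tag{15}$$

*Then, for every $M$,*

$$\epsilon_{k+1}\le\beta_w\,\epsilon_k+\beta_s\,\|x_{k+1}-x_k\|, \tag{16}$$

*where*

$$\beta_w:=C(1+\varrho\lambda_G)\Big(1+\frac{\lambda_B\lambda_H}\varrho\Big)\theta^{S(M)}+\frac{\lambda_B\lambda_H}\varrho, \tag{17}$$

$$\beta_s:=C(1+\varrho\lambda_G)\lambda_B\lambda_H\,\theta^{S(M)}+\frac{\lambda_B\lambda_H\lambda_A\lambda_F}\varrho. \tag{18}$$

*Proof:* Lemma 4.1, applied to $w_{k+1}^*$ and $w_k^*$ with $\xi=0$, gives $\|w_{k+1}^*-w_k^*\|\le\lambda_A\lambda_F\chi_k$. Hence

$$e:=\|\bar w_k-w_{k+1}^*\|\le\epsilon_k+\lambda_A\lambda_F\chi_k. \tag{19}$$

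Next, apply it to $w^\infty=(z^\infty,\mu^\infty)$ and $w_{k+1}^*$. The vector $g(z^\infty)-g(z_{k+1}^*)=(\mu^\infty-\bar\mu_k)/\varrho$ has norm at most $(\|w^\infty-w_{k+1}^*\|+e)/\varrho$. By (9),

$$\|w^\infty-w_{k+1}^*\|\le\lambda_Be/\varrho.$$

Using (19) and $(1+\lambda_B/\varrho)\lambda_A\le\lambda_B$, we obtain

$$\|\bar z_k-z^\infty\|\le\Big(1+\frac{\lambda_B}\varrho\Big)e\le\Big(1+\frac{\lambda_B\lambda_H}\varrho\Big)\epsilon_k+\lambda_B\lambda_H\chi_k<\eta. \tag{20}$$

Since also $\epsilon_k<\eta\le\delta$, Theorem 4.1 applies, and

$$\epsilon_{k+1}\le\|W(z^M)-w^\infty\|+\|w^\infty-w_{k+1}^*\|\le C(1+\varrho\lambda_G)\theta^{S(M)}\|\bar z_k-z^\infty\|+\frac{\lambda_B}\varrho\,e.$$

Inserting (19) and (20), and using $\lambda_H\ge1$, gives (16). ∎

**Remark 4.1 (Recovering the statement of [1]):** For $S\ge1$, we have $S\theta^S\le\sum_{i=1}^S\theta^i\le1/(1-\theta)$. Thus

$$\theta^S\le\frac{S^{-\psi}}{1-\theta}\qquad\text{for every }\psi\in(0,1].$$

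When $\varphi$ is a polynomial of degree $d_L$, take $\psi=1/(d_L(3d_L-3)^{n-1}-2)$ and rename $C/(1-\theta)$ as $C$. This gives (16) with the coefficients (17) and (18) of [1].

The smallness conditions of that theorem are imported from [2], and we follow the form printed in the conference version [3, Theorem 1]. They consist of a penalty threshold, inequality (15) with an unspecified radius, and further upper bounds on $\epsilon_k$ and $\chi_k$. Those further bounds place $w_{k+1}^*$ and the solution of the auxiliary equation near $w_k^*$. With the latter identified as $w^\infty$, this is Assumption 4.2.

### C. Boundedness of the error sequence

**Corollary 4.1 (Error stability):** *Let Assumption 4.1 hold, let $\varrho\ge\tilde\varrho$, and let Assumption 4.2 hold whenever (15) does. Suppose that $S(M)\ge S_0$ at all times, and evaluate (17) and (18) at $S_0$. Let $r_\epsilon,r_x>0$ satisfy*

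$$\beta_wr_\epsilon+\beta_sr_x\le r_\epsilon,\qquad\Big(1+\frac{\lambda_B\lambda_H}\varrho\Big)r_\epsilon+\lambda_B\lambda_Hr_x\le\eta.$$

*If $\epsilon_0<r_\epsilon$ and $\chi_k\le r_x$ for all $k$, then $\epsilon_k<r_\epsilon$ for all $k$.*

*Proof:* If $\epsilon_k<r_\epsilon$, then (15) holds, and (16) gives $\epsilon_{k+1}<\beta_wr_\epsilon+\beta_sr_x\le r_\epsilon$. ∎

Such radii exist whenever $\beta_w<1$. This is achieved by first fixing $\varrho>\max\{\tilde\varrho,\lambda_B\lambda_H\}$ and then taking $S_0$ large.

## V. THE BRANCH CONDITION

This section is not needed for the proof above. It examines the step that the earlier analysis takes for granted.

### A. Two examples

Take scalar dynamics $\dot x=0$, one shooting interval of length one, and bounds $[-1,1]$ on the state and the input. Then $z=(s_0,q,s_1)$ and $G(z,x)=(s_0-x,\ s_1-s_0)$. Let $x_k=0$ and $w_k^*=0$ for all $k$. Start from $\bar z_0=(0,t,0)$ and $\bar\mu_0=0$, with $t>0$ small.

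**Example 5.1 (Assumption 4.2(b) cannot be dropped):** Let the stage-cost be $-u^2$, so that $J=-q^2$. The origin is interior to $\Omega$ and $\nabla_wF$ is nonsingular, so Assumptions 4.1 and 4.2(a) hold. Since $\varphi(z)\ge-q^2$ and $\varphi(z^M)\le\varphi(\bar z_0)=-t^2$, the point $z^M$ has $|q|\ge t$. Thus $\epsilon_1\ge\epsilon_0$ for all $\varrho$ and $M$. This contradicts (16), with either rate factor, as soon as $\beta_w<1$.

**Example 5.2 (The primal rate needs regularity):** The auxiliary rate in [1, Theorem 4.1] is stated for all polynomial data. We have proved a rate only in the strongly regular setting in which it is used. Polynomial data alone do not suffice if $C$ is to be independent of the warm start.

To see this, let $J=q^4$. Then $\varphi$ is convex and $z^\infty=0$. Convexity of $m$ and (6) give $\|y-z_c\|\le\frac2r\|\nabla m(z_c)\|$, so every step is $O(\|\nabla\varphi(z)\|)$. For fixed $M$ and $t\to0$, all $M$ steps are therefore $O(t^3)$. They are successful by the argument for Lemma 4.2(ii). Hence $S(M)=M$ while $\|z^M\|/\|\bar z_0\|\to1$, which excludes a bound $CM^{-\psi}$ on this ratio for large $M$.

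### B. A sufficient condition

Put $V(w):=\{p\in\mathbb R^n:\ p_i=0\text{ whenever }\partial_{z_i}\mathcal L(w)\ne0\}$. A solution $(w,x)$ of (2) satisfies the *strong second-order sufficient condition* if $\nabla_{zz}^2\mathcal L(w)$ is positive definite on $V(w)\cap\ker\nabla g(z)$. Strict complementarity is not required, so the active set may change along the branch.

**Proposition 5.1 (Staying on the branch):** *Let Assumption 4.1 hold. Suppose that all pairs $(w_k^*,x_k)$ lie in a compact set $\mathcal K$ of solutions of (2) satisfying the strong second-order sufficient condition. For every sufficiently large $\varrho$, there is $\eta'>0$, independent of $k$, such that $\epsilon_k+\chi_k<\eta'$ implies Assumption 4.2(b).*

*Proof:* We use Finsler's lemma [16]: if a symmetric matrix $H$ is positive definite on $\ker A$, then $H+\varrho A^\top A$ is positive definite for all large $\varrho$. Applied within $V(w)$, it shows that

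$$H_\varrho(w):=\nabla_{zz}^2\mathcal L(w)+\varrho\nabla g(z)^\top\nabla g(z)$$

is positive definite on $V(w)$ for large $\varrho$. Since $V(w')\subseteq V(w)$ for $w'$ near $w$, compactness gives one threshold for all of $\mathcal K$. Fix $\varrho$ above it.

Suppose that no $\eta'$ exists. Then there is a sequence of runs of the primal loop, each violating Assumption 4.2(b), along which $\epsilon_k+\chi_k\to0$. All limits below are taken along these runs. Passing to a subsequence, we may assume that $(w_k^*,x_k)\to(w^\circ,x^\circ)\in\mathcal K$. Put $V:=V(w^\circ)$. Then $\bar z_k\to z^\circ$, and $\varphi$ converges in $C^2(\Omega)$ to a function $\varphi^\circ$ with

$$\nabla\varphi^\circ(z^\circ)=\nabla_z\mathcal L(w^\circ)\perp V,\qquad\nabla^2\varphi^\circ(z^\circ)=H_\varrho(w^\circ).$$

Hence there are a ball $U$ about $z^\circ$ and $\sigma>0$ such that, in all late runs and for all $z\in U\cap\Omega$:

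- $p^\top\nabla^2\varphi(z)p\ge\sigma\|p\|^2$ for every $p\in V$;
- if $\partial_{z_i}\mathcal L(w^\circ)\ne0$, then $\partial_i\varphi(z)$ has the same sign and $|z_i-z_i^\circ|\le\alpha_{\min}|\partial_i\varphi(z)|$.

By the second property, the projection sends each such coordinate to the bound $z_i^\circ$, and the refinement keeps it there. Thus an iteration from $z\in U$ has $z_c,y\in z^\circ+V$.

Let $\mathcal S$ consist of $\bar z_k$ and all $z\in U\cap\Omega\cap(z^\circ+V)$ with $\varphi(z)\le\varphi(\bar z_k)$. By the first property, the latter points satisfy

$$\tfrac\sigma2\|z-z^\circ\|^2\le\varphi(\bar z_k)-\varphi(z^\circ)+\|P_V\nabla\varphi(z^\circ)\|\operatorname{diam}U\to0.$$

So $\mathcal S$ shrinks to $z^\circ$. Uniformly over iterations starting in $\mathcal S$, we then have

$$\|z_c-z^\circ\|\le\|z-z^\circ\|+\alpha_{\max}\|\nabla\varphi(z)-\nabla\varphi^\circ(z^\circ)\|\to0.$$

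Convexity of $m$ along $V$ and (6) also give $\|y-z_c\|\le\frac2r\|P_V\nabla m(z_c)\|\to0$.

In late runs, therefore, $y\in U$, and an accepted $y$ belongs to $\mathcal S$ again. All iterates stay in $\mathcal S$, so their cluster points satisfy $W(z^\infty)\to w^\circ$. As $w_k^*\to w^\circ$, Assumption 4.2(b) holds in late runs, which is a contradiction. ∎

Under the hypotheses of Proposition 5.1, Assumption 4.2(b) can thus be deleted from Theorem 4.2 and Corollary 4.1, after raising $\tilde\varrho$ and reducing $\eta$.

## VI. CONCLUSIONS

The contraction estimate of [1] follows from one consequence of strong regularity and elementary facts about a trust region step. The proof needs only $C^2$ data and gives a geometric factor in the number of successful iterations. Like the original result, it is local, and its constants depend on the penalty. It requires the primal loop to accumulate on the tracked branch. This can fail at a strongly regular maximiser, but for large penalties it holds near compact sets of points satisfying the strong second-order sufficient condition.
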